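\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[numbers]{natbib}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}

\title{Optimal estimation and testing of the $l_1$-norm of the correlation matrix in multiple testing with Lancaster bivariate distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

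\begin{abstract}
We determine how much data is needed to check the correlation condition behind the strong law of large numbers in multiple testing. We find the minimax rate for estimating the $l_1$-norm of a correlation matrix, with the exact constant for Gaussian data, and the sample complexity exponent for testing its order under Gaussian and pairwise Lancaster dependence.
\end{abstract}

\section{Introduction}

Suppose that $m$ null hypotheses are tested with statistics $\boldsymbol{\zeta}=(\zeta_1,\ldots,\zeta_m)$ and p-values $p_1,\ldots,p_m$, and that those with $p_i\le t$ are rejected. Write $R_m(t)$ for the number of rejections and $V_m(t)$ for the number of erroneous ones. The ratio $V_m(t)/\max\{R_m(t),1\}$ is the \textit{false discovery proportion} (FDP), and its mean is the \textit{false discovery rate} \cite{BH}. Control of the mean is informative about a given experiment when the FDP is stable, and stability depends on how the statistics are correlated. Let $\bR=(\rho_{ij})$ be the correlation matrix of $\boldsymbol{\zeta}$ and set
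\[
\theta=m^{-2}\Vert\bR\Vert_1=m^{-2}\sum_{i,j=1}^m|\rho_{ij}|.
\]
The standard condition of weak dependence is
\begin{equation}\label{eqWeak}
\theta=O(m^{-\delta})\quad\text{for some }\delta>0.
\end{equation}
For Gaussian statistics it yields a strong law of large numbers for $R_m(t)$ and $V_m(t)$; see \cite{FHG,CD} and the related work \cite{AS}. Chen \cite{Chen} obtained the same conclusion when each pair $(\zeta_i,\zeta_j)$ has a Lancaster bivariate gamma, Poisson, negative binomial or gamma-negative binomial distribution. These four distributions and the bivariate Gaussian have, relative to the product of their margins, a density
\begin{equation}\label{eqLan}
\Psi_\rho(x,y)=\sum_{k\ge0}\rho^kP_k(x)\tilde P_k(y),
\end{equation}
where $P_k$ and $\tilde P_k$ are the orthonormal polynomials of the margins and $\rho$ is the correlation \cite{Koudou}. In the four non-Gaussian cases $\rho\ge0$. The Cauchy--Schwarz inequality in (\ref{eqLan}) bounds the variances of $m^{-1}R_m(t)$ and $m^{-1}V_m(t)$ by $\theta/4$.

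However, $\theta$ is unknown in practice. Chen \cite{Chen} left two problems for later work: to estimate $\theta$, and to test the order of $\Vert\bR\Vert_1$. Since $\theta$ is small, an estimate is useful only if its error is smaller still. The obvious estimate from $n$ observations, the mean absolute sample correlation, has a bias of order $n^{-1/2}$ even under independence.

Existing results do not settle these problems. The squared Frobenius norm of a covariance matrix can be estimated without bias \cite{BS,CZZ}, but it determines $\delta$ only up to a factor of $2$. The authors of \cite{FRW} found optimal rates for quadratic and row-wise functionals under sparsity assumptions, whereas (\ref{eqWeak}) allows dense and singular matrices. The $l_1$-norm of a signal in \textit{independent} Gaussian noise was studied in \cite{LNS,CL}; in particular, \cite{CL} gives the rate for unbounded means and the exact constant for bounded means. The corresponding ``tolerant'' testing problem was solved up to logarithmic factors in \cite{KMWB}, following the work \cite{CJKL} on discrete distributions. In our problem the $m^2$ noisy entries are dependent, through the very matrix that is unknown, and in the setting of \cite{Chen} only bivariate margins are specified.

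We observe $n$ independent copies of $\boldsymbol{\zeta}$. (When the test statistics are sample means, the underlying observations have the same $\bR$ and can play this role.) Means and variances are unknown. Fix $K\ge4$, and let $\cM$ be the class of all laws on $\mathbb{R}^m$ under which each $\zeta_i$ has variance at least $1/K$ and $\E\exp(|\zeta_i-\E\zeta_i|/K)\le2$. We consider three subclasses:
\begin{itemize}
\item $\cG$, where $\boldsymbol{\zeta}$ is jointly Gaussian;
\item $\cP$, where each pair $(\zeta_i,\zeta_j)$ is bivariate Gaussian;
\item $\cL$, where each pair has one of the four non-Gaussian Lancaster distributions above.
\end{itemize}
Singular Gaussian laws are allowed, and $K$ is taken large enough to admit at least one gamma, Poisson or negative binomial margin. For a class $\cF$ and $0<\varepsilon<1$, define the minimax risk
\[
\cR(\cF)=\inf_{\hat\theta}\ \sup_{\cF:\ \theta\le\varepsilon}\E|\hat\theta-\theta|.
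\]
Let $\beta_*=0.2801\ldots$ be Bernstein's constant. It equals the infimum of $\sup_{x\in\mathbb{R}}\big||x|-f(x)\big|$ over entire functions $f$ of exponential type at most $1$; see, e.g., \cite{Lubinsky}.

We prove the following two theorems.

\begin{theorem}\label{ThmEst}
Suppose that $m\ge3/\varepsilon$.
\begin{enumerate}
\item Along any sequence of $(m,n,\varepsilon)$ with $\varepsilon\to0$ and $n\varepsilon^2\log(1/\varepsilon)\to\infty$,
\begin{equation}\label{eqSharp}
\cR(\cG)=\frac{\beta_*+o(1)}{\sqrt{2n\log(1/\varepsilon)}}.
\end{equation}
\item There is an $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, all $n$ and $\cF\in\{\cG,\cP,\cM\}$,
\[
\cR(\cF)\asymp\min\Big\{\varepsilon,\ \frac1{\sqrt{n\log(1/\varepsilon)}}\Big\}.
\]
Here $\varepsilon_0$ and the implied constants depend only on $K$.
\item For each $\eta>0$, $\cR(\cL)\le C\varepsilon^{1/2-\eta}n^{-1/2}$, where $C$ depends only on $K$ and $\eta$.
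\end{enumerate}
\end{theorem}

\begin{theorem}\label{ThmTest}
Fix $0<\delta_1<\delta_0<1$. Let $n^*(\cF)$ be the smallest $n$ for which some test of
\[
H_0:\theta\le m^{-\delta_0}\quad\text{versus}\quad H_1:\theta\ge m^{-\delta_1}
\]
has both error probabilities at most $1/4$ throughout $\cF$. Then, as $m\to\infty$:
\begin{enumerate}
\item $n^*(\cG)\asymp m^{4\delta_1-2\delta_0}/\log m$ if $\delta_0<2\delta_1$, and $n^*(\cG)=O(1)$ if $\delta_0\ge2\delta_1$;
\item both $n^*(\cP)$ and $n^*(\cM)$ equal $m^{\kappa+o(1)}$, where
\[
\kappa=\max\{4\delta_1-2\delta_0,\ 2\delta_1-\delta_0/2,\ \delta_1\};
\]
\item $n^*(\cL)=m^{\delta_1+o(1)}$.
\end{enumerate}
\end{theorem}

No sparsity or eigenvalue condition is imposed, and $m$ does not enter the rates in \autoref{ThmEst}. We do not determine the constant in (\ref{eqSharp}) for $\cP$, or the factors $m^{o(1)}$ in \autoref{ThmTest}.

The first implication concerns estimation at the scale $\varepsilon=m^{-\delta}$, $0<\delta<1$, of (\ref{eqWeak}). In $\cG$, $\cP$ and $\cM$, an error $o(m^{-\delta})$ is attainable if and only if $n\gg m^{2\delta}/\log m$. So $\theta$ can be estimated even when a typical correlation is much smaller than its standard error $n^{-1/2}$. In $\cL$, where the signs of the correlations are known, the required sample size is $m^{\delta+o(1)}$; see Remark~\ref{RemL}.

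The second implication concerns the price of assuming only bivariate margins. For jointly Gaussian data, a bounded sample separates exponents whose ratio is at least $2$, and any finer resolution needs polynomially many observations. The strong law holds equally in $\cG$ and $\cP$, but checking its hypothesis has the same sample size exponent in the two classes only when $\delta_0\le4\delta_1/3$. In $\cP$ or $\cL$, no sample of size $m^{o(1)}$ separates any two exponents in $(0,1)$.

From \cite{LNS,CL} we take the plan of estimating a smooth approximation to $|x|$ and building priors by duality. The upper bound in (\ref{eqSharp}) rests on a new variance inequality for sample correlations, Lemma~\ref{LemVar}. The lower bounds for $\cP$ and $\cL$ rest on modifications of a multivariate law that leave all its bivariate margins unchanged. Sections~\ref{SecEst} and \ref{SecTest} contain the two proofs.

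\section{Proof of \autoref{ThmEst}}\label{SecEst}

We write $\V$ for variance, $\TV$ for total variation distance, $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_F$ for the operator and Frobenius norms, and $\ell=\log(1/\varepsilon)$. Angle brackets denote the average over all indices in $\{1,\ldots,m\}$, so that $\theta=\langle|\rho_{ij}|\rangle$. Positive constants $c,C$ may change from line to line. They may depend on fixed quantities such as $K,\delta_0,\delta_1,\eta$, but not on $m$, $n$, $\varepsilon$ or the law within a class. We will use the function
\[
f_0(x)=\frac2\pi\int_0^1\frac{1-\cos sx}{s^2}\,ds,
\]
which is entire of type $1$. The same integral over $(0,\infty)$ equals $|x|$, and for real $x$
\begin{equation}\label{eqf0}
0\le|x|-f_0(x)\le4/\pi,\qquad f_0(x)\asymp\min\{|x|,x^2\},\qquad|f_0'(x)|\le C\min\{1,|x|\}.
\end{equation}

For lower bounds we repeat coordinates, a device also used in \cite{FRW}. To \textit{inflate} a vector of dimension $D\le m$ is to list each of its coordinates $\lfloor m/D\rfloor$ or $\lceil m/D\rceil$ times, so as to obtain $m$ coordinates. This does not change the statistical experiment. If the original correlations are $\rho_{kl}$ and $w_k$ is the fraction of copies of coordinate $k$, then the inflated vector has
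\begin{equation}\label{eqInf}
\theta=\sum_{k}w_k^2+\sum_{k\ne l}w_kw_l|\rho_{kl}|,\qquad\frac1{2D}\le w_k\le\frac2D,\qquad\sum_kw_k^2\le\frac2D.
\end{equation}

\subsection{A variance inequality for sample correlations}

Let $x_1,\ldots,x_m\in\mathbb{R}^N$ be the columns of a matrix with independent $\mathcal{N}(0,\bR)$ rows. Put $\hat x_i=x_i/|x_i|$ and $r_{ij}=\hat x_i\cdot\hat x_j$. For $N=n-1$, the matrix $(r_{ij})$ has the law of the sample correlation matrix of $n$ Gaussian observations with arbitrary means and variances.

\begin{lemma}\label{LemVar}
If $N\ge7$ and $g\in C^1[-1,1]$ satisfies $|g'|\le M$, then
\[
\V\big[\langle g(r_{ij})\rangle\big]\le CM^2\theta^2/N
\]
for every $m$ and $\bR$, with an absolute constant $C$.
\end{lemma}

\noindent\textit{Proof.} Write $x_i=Gu_i$, where $G$ has independent standard Gaussian entries and $u_i\cdot u_k=\rho_{ik}$. The gradient of $S=\langle g(r_{ij})\rangle$ with respect to $G$ is $2m^{-1}\sum_iv_iu_i^{\top}$, where
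\[
v_i=\frac1m\sum_jh_{ij},\qquad h_{ij}=g'(r_{ij})\frac{\hat x_j-r_{ij}\hat x_i}{|x_i|}.
\]
The function $S$ is bounded and is $C^1$ off finitely many subspaces of codimension $N$, with a square integrable gradient. So the Gaussian Poincar\'e inequality applies, and gives
\begin{equation}\label{eqPoin}
\V[S]\le4\langle\rho_{ik}\E[v_i\cdot v_k]\rangle\le4\theta\max_i\E|v_i|^2.
\end{equation}

Fix $i$ and put $\sigma_j=(1-\rho_{ij}^2)^{1/2}$. If $\sigma_j=0$, then $h_{ij}=0$. Otherwise $x_j=\rho_{ij}x_i+\sigma_jy_j$, where the standard Gaussian vectors $y_j$ are jointly independent of $x_i$, and $y_j,y_l$ have cross-covariance $\varrho_{jl}I$ with
\[
\varrho_{jl}=(\rho_{jl}-\rho_{ij}\rho_{il})/(\sigma_j\sigma_l).
\]
Given $x_i$, the vector $h_{ij}$ is a function of $y_j$. It has mean zero, since it changes sign with the component of $y_j$ orthogonal to $x_i$. Gebelein's inequality \cite{Gebelein}, a consequence of the Hermite expansion, says that functions of $y_j$ and of $y_l$ have correlation at most $|\varrho_{jl}|$ in absolute value. Applying it coordinatewise given $x_i$, and then the Cauchy--Schwarz inequality, we get
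\[
|\E[h_{ij}\cdot h_{il}]|\le|\varrho_{jl}|\big(\E|h_{ij}|^2\,\E|h_{il}|^2\big)^{1/2}.
\]
Further, $|\hat x_j-r_{ij}\hat x_i|\le\sigma_j|y_j|/|x_j|$. Since $\E|y_j|^6\le CN^3$ and $\E|x_j|^{-6}\le CN^{-3}$, H\"older's inequality gives $\E|h_{ij}|^2\le CM^2\sigma_j^2/N$. The factors $\sigma_j\sigma_l$ cancel, and
\[
\E|v_i|^2\le\frac{CM^2}{Nm^2}\sum_{j,l}|\rho_{jl}-\rho_{ij}\rho_{il}|\le\frac{CM^2}N(\theta+\bar\rho_i^{\,2}),\qquad\bar\rho_i=\frac1m\sum_j|\rho_{ij}|.
\]
Finally, $\bar\rho_i=u_i\cdot u$ for $u=m^{-1}\sum_j\mathrm{sign}(\rho_{ij})u_j$, so $\bar\rho_i^{\,2}\le|u|^2\le\theta$. Substitution into (\ref{eqPoin}) proves the lemma. \hfill$\square$

\subsection{The Gaussian upper bound}

Fix $\eta>0$ and an entire $f$ of type at most $1$, real on $\mathbb{R}$, with $\sup_x\big||x|-f(x)\big|\le\beta_*+\eta$. If an entire function of type at most $1$ is bounded by $M$ on $\mathbb{R}$, then it and its derivative are bounded by $Me^{|y|}$ at $x+\ii y$ \cite[Theorems 6.2.4 and 11.1.2]{Boas}. Applying this to $f-f_0$ and to $f_0'$ gives $|f'(x+\ii y)|\le Ce^{|y|}$.

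Let $Z,Z'$ be independent standard Gaussian variables, and define
\[
\omega^2=2\ell-4\log\ell,\qquad F(x)=\omega^{-1}\E f(\omega x+\ii\omega Z'),\qquad\hat\theta=N^{-1/2}\big\langle F(\sqrt Nr_{ij})\big\rangle
\]
with $N=n-1$. The function $F$ is real, and $|F'|\le M:=Ce^{\omega^2/2}=C/(\varepsilon\ell^2)$. As $Z+\ii Z'$ is rotation invariant, the mean value property gives $\E F(x+Z)=f(\omega x)/\omega$. This is within $(\beta_*+\eta)/\omega$ of $|x|$.

For a pair with correlation $\rho$, write $x_j=\rho x_i+\sigma y$, where $\sigma=(1-\rho^2)^{1/2}$ and $y$ is standard Gaussian and independent of $x_i$. Take $Z=\hat x_i\cdot y$. Then $r_{ij}=(\rho|x_i|+\sigma Z)/|x_j|$, so
\[
\sqrt Nr_{ij}-\sqrt N\rho-Z=\sqrt N\rho\Big(\frac{|x_i|}{|x_j|}-1\Big)+Z\Big(\frac{\sigma\sqrt N}{|x_j|}-1\Big).
\]
The fourth moments of $|x_j|-\sqrt N$ and $\sqrt N/|x_j|$ are bounded, and $1-\sigma\le\rho^2$. Hence the right-hand side has mean absolute value at most $C(|\rho|+N^{-1/2})$. This bounds the bias of $\hat\theta$, and Lemma~\ref{LemVar} bounds its variance. For $\theta\le\varepsilon$ we obtain
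\[
\E|\hat\theta-\theta|\le\frac{\beta_*+\eta}{\omega\sqrt N}+\frac{CM(\varepsilon+N^{-1/2})}{\sqrt N}.
\]
By assumption $N^{-1/2}=o(\varepsilon\sqrt\ell)$, so the last term is $O(\ell^{-3/2}N^{-1/2})$. Letting $\eta\to0$ gives the upper bound in (\ref{eqSharp}).

\subsection{The Gaussian lower bound}

Fix $\eta\in(0,1/4)$ and put $v=1-\eta$. We first construct two priors on the line. The function
\[
h(x)=|x|-f_0(x)-\frac2\pi=-\frac2\pi\int_1^\infty\frac{\cos sx}{s^2}\,ds
\]
lies in $C_0(\mathbb{R})$. Its distance from the space of real functions $\int_{-1}^1e^{\ii sx}\psi(s)\,ds$, $\psi\in L^1$, is at least $\beta_*$. By the Hahn--Banach theorem, there is a signed measure $\mu_0$ of total variation at most $1$ with $\int h\,d\mu_0\ge\beta_*$ whose Fourier transform $\hat\mu_0$ vanishes on $[-1,1]$. As $h$ is even, we may take $\mu_0$ to be even.

Choose a real even Schwartz function $\chi$ with $|\chi|\le\chi(0)=1$ and $\hat\chi$ supported in $[-1,1]$. Set $\mu(dx)=\chi(ax)\mu_0(dx)$ with $0<a<\eta$. Then $|\mu|$ has moments of all orders, $\hat\mu=0$ on $[a-1,1-a]\supset[-v,v]$, and
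\[
\int|x|\,d\mu=\int h\,d\mu-\frac2\pi\int_{1-a}^1\frac{\hat\mu(s)}{s^2}\,ds\ge\beta_*-\eta
\]
for small $a$. The measures $2v\mu^+$ and $2v\mu^-$ have the same mass, which is at most $v$. Complete them to probability measures $\pi_1$ and $\pi_0$ by adding the same multiple of $(1+x^2)^{-2}dx$. These have finite variance, and
\begin{equation}\label{eqGap}
\int|x|\,d\pi_1-\int|x|\,d\pi_0\ge2v(\beta_*-\eta).
\end{equation}

Put $D=\lceil3/\varepsilon\rceil\le m$ and $\omega^2=2v^{-4}\log D$. Let $q_j$ be the density of $\xi/\omega+\sqrt vZ$, where $\xi\sim\pi_j$ is independent of $Z$. Then $q_1(x)\ge c\omega^{-3}(1+x^2)^{-2}$. The Fourier transform of $q_1-q_0$ is $2v\hat\mu(s/\omega)e^{-vs^2/2}$, which vanishes for $|s|\le v\omega$. Plancherel's identity therefore bounds the Kullback--Leibler divergence by
\begin{align}
\mathrm{KL}(q_0,q_1)&\le\int\frac{(q_1-q_0)^2}{q_1}\le C\omega^3\int(1+x^2)^2(q_1-q_0)^2\,dx\nonumber\\
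&\le C\omega^3\int_{|s|\ge v\omega}(1+s^4)e^{-vs^2}\,ds\le C\omega^6D^{-2/v}=o(D^{-2}).\label{eqKL}
\end{align}

Next we turn $\pi_j$ into a prior on correlation matrices. Put $b=1/(\omega\sqrt n)$. The assumptions give $Db\to0$ and $D/n\to0$. Let $B$ be a strictly lower triangular $D\times D$ matrix with entries $b\xi_{kl}$, $k>l$, where the $\xi_{kl}$ are independent with law $\pi_j$. Given $B$, an observation is the inflation of $(I-B)^{-1}e$ with $e\sim\mathcal{N}(0,I_D)$.

We have $\Vert B\Vert_F=O_P(Db)=o_P(1)$. By the Neumann series, the variances of $(I-B)^{-1}e$ are $1+O(\Vert B\Vert_F^2)$, and its correlation matrix is within $O(\Vert B\Vert_F^2)$ of $I+B+B^{\top}$ in Frobenius norm. This remainder contributes $O(\Vert B\Vert_F^2/D)=o_P(b)$ to (\ref{eqInf}). By Chebyshev's inequality,
\begin{equation}\label{eqTheta}
\theta=t_j+o_P(b),\qquad t_j=\sum_kw_k^2+b\int|x|\,d\pi_j.
\end{equation}
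Since $\sum_kw_k^2\le2\varepsilon/3$ and $b=o(\varepsilon)$, the law lies in $\cG$ and has $\theta\le\varepsilon$ with prior probability tending to $1$.

It remains to compare the marginal laws $\mathbb{Q}_0,\mathbb{Q}_1$ of the $n\times D$ data matrix $X$. Let $X_{<k}$ consist of its first $k-1$ columns. The rows of $B$ are independent, so under $\mathbb{Q}_j$ the $k$th column, given $X_{<k}$, is distributed as $bX_{<k}\xi+\mathcal{N}(0,I_n)$ with $\xi\sim\pi_j^{\otimes(k-1)}$. If $v\Vert X_{<k}\Vert^2\le n$, this is also the law of
\[
n^{-1/2}X_{<k}\,y+\mathcal{N}\big(0,I_n-vn^{-1}X_{<k}X_{<k}^{\top}\big),\qquad y\sim q_j^{\otimes(k-1)},
\]
with independent summands. In that case the divergence between the two conditional laws is at most $D\,\mathrm{KL}(q_0,q_1)$, by the data processing inequality.

Let $\mathbb{Q}$ generate the $k$th column as $\mathbb{Q}_1$ does when $v\Vert X_{<k}\Vert^2\le n$, and as $\mathbb{Q}_0$ does otherwise. The chain rule and (\ref{eqKL}) give $\mathrm{KL}(\mathbb{Q}_0,\mathbb{Q})\to0$. Also
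\[
\TV(\mathbb{Q},\mathbb{Q}_1)\le\mathbb{Q}_1(v\Vert X\Vert^2>n)\to0,
\]
because $\Vert B\Vert=o_P(1)$ and an $n\times D$ standard Gaussian matrix has norm $\sqrt n+O_P(\sqrt D)$. By Pinsker's inequality, $\TV(\mathbb{Q}_0,\mathbb{Q}_1)\to0$. For every estimator $\hat\theta$,
\[
\sum_{j=0,1}\E_{\mathbb{Q}_j}\min\{|\hat\theta-t_j|,t_1-t_0\}\ge(t_1-t_0)\big(1-\TV(\mathbb{Q}_0,\mathbb{Q}_1)\big).
\]
Together with (\ref{eqGap}) and (\ref{eqTheta}), this gives $\cR(\cG)\ge(v(\beta_*-\eta)-o(1))b$. Letting $\eta\to0$ proves (\ref{eqSharp}).

Since (\ref{eqSharp}) holds along every admissible sequence, there are $\varepsilon_0$ and $C_0$ such that $\cR(\cG)\ge c(n\ell)^{-1/2}$ whenever $\varepsilon\le\varepsilon_0$ and $n\ge C_0/(\varepsilon^2\ell)$. The risk is nonincreasing in $n$, so it is at least $c\varepsilon$ for all smaller $n$. As $\cG\subset\cP\subset\cM$, the lower bounds in part 2 follow.

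\subsection{The upper bounds without joint normality}\label{SecU}

Let $Y^1,\ldots,Y^N$, $N\ge2$, be independent copies of a centered vector $Y\in\mathbb{R}^m$ whose coordinates have moments of each order bounded by a constant. Put
\[
\gamma_{ij}=\E[Y_iY_j],\quad c_{ij,i'j'}=\mathrm{cov}(Y_iY_j,Y_{i'}Y_{j'}),\quad\theta_Y=\langle|\gamma_{ij}|\rangle,\quad\varphi=\langle\gamma_{ij}^2\rangle,\quad Q=\langle c_{ij,i'j'}^2\rangle^{1/2}.
\]
Then, for each $\eta\in(0,1/2)$,
\begin{equation}\label{eqQ}
Q\le C\varphi^{1/2-\eta},\qquad\text{and}\qquad Q\le2\varphi\ \text{ if $Y$ is Gaussian}.
\end{equation}
The second bound follows from $c_{ij,i'j'}=\gamma_{ii'}\gamma_{jj'}+\gamma_{ij'}\gamma_{ji'}$. For the first, let $W=m^{-1}Y^1\cdot Y^2$. A covariance matrix has no larger Frobenius norm than the corresponding second moment matrix, so $Q^2\le\E W^4$. Since $\E W^2=\varphi$ and all moments of $W$ are bounded, H\"older's inequality gives the claim.

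For a polynomial $p(x)=\sum_{k\le N}a_kx^k$, define
\[
U[p]=\sum_ka_k\binom Nk^{-1}\sum_{|A|=k}\Big\langle\prod_{a\in A}Y_i^aY_j^a\Big\rangle,
\]
where $A$ runs over subsets of $\{1,\ldots,N\}$. Its mean is $\langle p(\gamma_{ij})\rangle$. Expanding around $\gamma_{ij}$ replaces $a_k$ by $p^{(k)}(\gamma_{ij})/k!$ and each factor by $Y_i^aY_j^a-\gamma_{ij}$, inside the average. This is Hoeffding's decomposition \cite{Hoeffding}, in which distinct sets $A$ give uncorrelated terms. Hence
\begin{equation}\label{eqHoef}
\V\big[U[p]\big]=\sum_{k=1}^N\binom Nk^{-1}\Big\langle\frac{p^{(k)}(\gamma_{ij})}{k!}\,\frac{p^{(k)}(\gamma_{i'j'})}{k!}\,c_{ij,i'j'}^k\Big\rangle.
\end{equation}

For $\omega\ge1$, put $h=\omega/\sqrt N$ and $\Lambda=\omega\sqrt N$, and let
\[
p(x)=\frac2\pi\int_0^h\frac{1-\mathrm{Re}\,(1+\ii ux)^N}{Nu^2}\,du,\qquad T=U[p],\qquad\tau=\big\langle\min\{|\gamma_{ij}|,\Lambda\gamma_{ij}^2\}\big\rangle.
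\]
Below, $H$ stands for any quantity of the form $Ce^{C\omega^2}$. Replacing $(1+\ii ux)^N$ by $e^{\ii Nux}$ turns $p(x)$ into $f_0(\Lambda x)/\Lambda$. Using $|(1+\ii y)^N-e^{\ii Ny}|\le Ny^2e^{Ny^2/2}$ for real $y$, and the same bound with $N-1$, we find for $|x|\le C$ that
\begin{gather*}
|p(x)-f_0(\Lambda x)/\Lambda|\le Hx^2/\sqrt N,\\
|p'(x)|=\frac2\pi\Big|\int_0^h\frac{\mathrm{Im}\,(1+\ii ux)^{N-1}}u\,du\Big|\le|f_0'((N-1)hx)|+Hx^2\le H\min\{1,\Lambda|x|\}.
\end{gather*}
Direct differentiation gives $|p^{(k)}(x)|/k!\le H\binom Nkh^{k-1}/N$ for $k\ge2$. In (\ref{eqHoef}), the term $k=1$ is at most $N^{-1}\langle p'(\gamma_{ij})^2\rangle Q$. A term $k\ge2$ is at most $HN^{-1}Q^2(C\omega^2)^k/k!$, because $|c_{ij,i'j'}|\le C$. Therefore
\begin{equation}\label{eqT}
\big|\E T-\langle f_0(\Lambda\gamma_{ij})\rangle/\Lambda\big|\le\frac{H\varphi}{\sqrt N},\qquad\V[T]\le\frac HN\big(\min\{1,\Lambda\tau\}Q+Q^2\big).
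\end{equation}

Now consider a law in $\cM$ with $\theta\le\varepsilon$. The estimator $0$ has risk at most $\varepsilon$, so we may assume $n\ge8$. Let $\hat\sigma_i^2$ be the larger of $1/K$ and the $i$th sample variance in the first half of the data. From $N=\lfloor n/4\rfloor$ disjoint pairs $(\boldsymbol{\zeta},\boldsymbol{\zeta}')$ in the second half, form $Y_i=(\zeta_i-\zeta_i')/(\sqrt2\hat\sigma_i)$. Given the first half, the preceding bounds apply with $\gamma_{ij}=s_is_j\rho_{ij}$, where $s_i=\V[\zeta_i]^{1/2}/\hat\sigma_i\le C$. Thus $\varphi\le C\theta_Y\le C\varepsilon$ and $Q\le C\varepsilon^{1/4}$. Also $\E|s_i-1|\le Cn^{-1/2}$, so $\E|\theta_Y-\theta|\le C\varepsilon n^{-1/2}$. By (\ref{eqf0}) and (\ref{eqT}),
\[
\E|T-\theta|\le\frac C{\omega\sqrt n}+\frac{H\varepsilon^{1/8}}{\sqrt n}.
\]
Take $\omega^2=c\ell$, with $c$ so small that $H\le C\varepsilon^{-1/16}$, and take $\varepsilon_0$ so small that $\omega\ge1$. This proves part 2.

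In $\cL$ all $\gamma_{ij}$ are nonnegative, so $U[x]=N^{-1}\sum_a\langle Y_i^a\rangle^2$ has mean $\theta_Y$. H\"older's inequality, as in (\ref{eqQ}), gives
\begin{equation}\label{eqU1}
\V\big[U[x]\big]\le N^{-1}\E\langle Y_i\rangle^4\le C\theta_Y^{1-2\eta}/N,
\end{equation}
and part 3 follows.

\section{Proof of \autoref{ThmTest}}\label{SecTest}

Write $\theta_0=m^{-\delta_0}$ and $\theta_1=m^{-\delta_1}$, and let $m$ be large. We first construct the tests. Each of the three exponents in $\kappa$ then receives its own lower bound.

\subsection{The tests}

Apply Section~\ref{SecU} to $N=\lfloor n/2\rfloor$ differences $Y=(\boldsymbol{\zeta}-\boldsymbol{\zeta}')/\sqrt2$. Then $\theta_Y\asymp\theta$ and $\varphi\le C\tau\le C\theta_Y$. Separating the entries with $|\gamma_{ij}|>1/\Lambda$ from the rest gives $\theta_Y\le\tau+\sqrt{\tau/\Lambda}$. So
\begin{equation}\label{eqTau}
\tau\le C\theta_0\ \text{ under }H_0,\qquad\tau\ge c\tau_1\ \text{ under }H_1,\qquad\text{where }\tau_1=\min\{\theta_1,\Lambda\theta_1^2\}.
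\end{equation}

For $\cG$, take $\omega^2=c\log N$ with $c$ so small that $H\le N^{1/4}$ for large $N$. By (\ref{eqf0}), (\ref{eqQ}) and (\ref{eqT}), $\E T\asymp\tau$ and $\V[T]\le C\omega N^{-1/4}\tau^2$. Once $N$ exceeds a constant, $c\tau\le T\le C\tau$ with probability at least $3/4$. By (\ref{eqTau}), thresholding $T$ succeeds if, in addition, $N\log N\ge C\theta_0^2/\theta_1^4$. This gives both upper bounds in part 1.

For $\cM$, fix $\eta\in(0,1)$, and take $\omega=1$ and $N\ge m^{\kappa+\eta}$, that is,
\begin{equation}\label{eqN}
N\ge m^\eta\max\big\{\theta_0^2/\theta_1^4,\ \theta_0^{1/2}/\theta_1^2,\ 1/\theta_1\big\}.
\end{equation}
We use (\ref{eqQ}) with $\eta/4$. The statistic $U[x^2]$ is the average of $(m^{-1}Y^a\cdot Y^b)^2$ over $a\ne b$, and has mean $\varphi$. Under $H_0$, Markov's inequality gives $U[x^2]\le C_1\theta_0$ with probability at least $0.9$ for a large constant $C_1$. By (\ref{eqHoef}), its variance is at most $C(\varphi Q/N+Q^2/N^2)$. Under $H_1$ this is uniformly $o(\varphi^2)$, since $\varphi\ge c\theta_1^2$ and hence $Q/(N\varphi)\to0$. So rejecting when $U[x^2]>C_1\theta_0$ detects every alternative with $\varphi>2C_1\theta_0$.

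The remaining alternatives and all nulls have $\varphi\le C\theta_0$. For them $\vartheta:=Q/\sqrt N\le C\theta_0^{1/2-\eta/4}/\sqrt N$, and (\ref{eqN}) gives $\theta_0+\vartheta=o(\tau_1)$. By (\ref{eqT}), $\E T\asymp\tau$ and $\V[T]\le C(\tau\vartheta+\vartheta^2)$. Hence
\[
c\tau-C\vartheta\le T\le C(\tau+\vartheta)
\]
with probability at least $0.9$. Rejecting also when $T$ exceeds a small multiple of $\tau_1$ gives the upper bound in part 2.

For $\cL$, take $N\ge m^{\delta_1+\eta}$ and reject when $U[x]>\sqrt{\theta_0\theta_1}$. The error under $H_0$ tends to $0$ by Markov's inequality. The error under $H_1$ tends to $0$ by (\ref{eqU1}), used with $\eta/4$. This is the upper bound in part 3.

\subsection{The jointly Gaussian distribution}\label{SecG}

Suppose $\delta_0<2\delta_1$. For a small constant $c_0>0$, put
\[
n=\Big\lfloor\frac{c_0\theta_0^2}{\theta_1^4\log m}\Big\rfloor,\quad D=\lceil4/\theta_0\rceil,\quad L=2\lceil6\log m\rceil,\quad\Delta=\sqrt{\frac L{50n}},\quad t=16\theta_1.
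\]
Then $tL/\Delta\le C\sqrt{c_0}\,\theta_0/\theta_1\to0$. We show that $n$ observations do not suffice.

Let $T_L$ be the Chebyshev polynomial, $x_1,\ldots,x_L$ the zeros of $T_L(x/\Delta)$, and $l_1,\ldots,l_L$ the Lagrange basis at these nodes. The nodes are symmetric about $0$, and the $k$th positive one is at least $(2k-1)\Delta/L\ge2t$. Since $|T_L|\le1$ on $[-1,1]$ and $|T_L'|\ge L$ at the zeros, $|l_j(t)|\le2\Delta/(L|x_j|)$. So the numbers $b_j=t^2l_j(t)/x_j^2$ satisfy
\[
\sum_jb_jx_j^k=t^k\ \ (2\le k\le L+1),\qquad\sum_j|b_j|\le\frac{5t^2L^2}{\Delta^2},\qquad\sum_j|b_jx_j|\le\frac{5t^2L}\Delta.
\]
Let $\pi_0$ give mass $b_j^+/2$ to each $x_j$. Let $\pi_1$ give mass $b_j^-/2$ to each $x_j$ and mass $1/2$ to $t$. Put the remaining mass of each at $0$, and then symmetrize both. The two laws are supported in $[-\Delta,\Delta]$, share their first $L$ moments, and have variance at most $CLt^2$.

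Let $A$ be a symmetric $D\times D$ matrix with zero diagonal and independent entries above it, each with law $\pi_0$ or $\pi_1$ or equal to $0$. The matrix Bernstein inequality \cite[Theorem 1.4]{Tropp} gives
\[
\mathbb{P}(\Vert A\Vert>1/4)\le2D\exp\big(-c/(DLt^2+\Delta)\big)=o(m^{-3}),
\]
since $DLt^2+\Delta$ decays as a power of $m$. Let an observation be the inflation of $\mathcal{N}(0,I+A)$ if $\Vert A\Vert\le1/2$, and of $\mathcal{N}(0,I)$ otherwise.

If all entries follow $\pi_0$, their mean absolute value is at most $C\sqrt{c_0}\,\theta_0$. By (\ref{eqInf}) and Markov's inequality, $H_0$ then holds with probability at least $0.9$ for small $c_0$. If all follow $\pi_1$, then with probability tending to $1$ at least $D^2/4$ entries equal $\pm t$, so that $\theta\ge t/16$ and $H_1$ holds. It suffices to show that the two marginal laws of the data are at distance $o(1)$.

Change the law of one entry $(k,l)$ at a time. Condition on the others, and let $A_0$ be $A$ with this entry set to $0$. Suppose $\Vert A_0\Vert\le1/4$. Let $\mathsf{L}_x$ be the likelihood ratio of the sample for the value $x$ of this entry against the value $0$. Gaussian integration gives
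\[
\E_0[\mathsf{L}_x\mathsf{L}_y]=\det(I-xyS^2)^{-n/2},\qquad S=(I+A_0)^{-1/2}(e_ke_l^{\top}+e_le_k^{\top})(I+A_0)^{-1/2}.
\]
As $S$ has rank $2$ and $\Vert S\Vert\le2$, the coefficient of $(xy)^j$ lies between $0$ and that in $(1-4xy)^{-n}$. The first $L$ moments cancel, so
\[
\E_0\Big(\int\mathsf{L}_x\,d(\pi_1-\pi_0)(x)\Big)^2\le4\sum_{j>L}\binom{n+j-1}j(4\Delta^2)^j\le4e^{-L}(1-4e\Delta^2)^{-n}\le4e^{-L/2}.
\]
Each change thus costs at most $e^{-L/4}+o(m^{-3})=O(m^{-3})$ in total variation, and there are fewer than $m^2$ changes. This proves part 1. It also gives the exponent $4\delta_1-2\delta_0$ in part 2, since $\cG\subset\cP$.

\subsection{The pairwise Lancaster distributions}\label{SecL}

Let $\nu$ be the standard Gaussian law, or any gamma, Poisson or negative binomial law admitted as a margin in $\cM$. Its orthonormal polynomials satisfy
\begin{equation}\label{eqPk}
|P_k(x)|\le\big(C(1+|x|)\big)^k\quad\text{on the support of }\nu.
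\end{equation}
For Hermite polynomials this follows from $|P_{k+1}|\le|xP_k|+|P_{k-1}|$. The Laguerre, Charlier and Meixner polynomials have hypergeometric forms $c_k\sum_j\binom kja_j(x)$ with $|c_k|\le C^k$ and $|a_j(x)|\le(Cx)^j$, which also give (\ref{eqPk}).

Put $s=\sqrt{\theta_1}$. Draw $U\sim\nu$ and, given $U$, draw $\zeta_1,\ldots,\zeta_m$ independently with density $\Psi_s(U,\cdot)$ relative to $\nu$. By orthonormality each pair has density $\Psi_{\theta_1}$, so $H_1$ holds. We now move this dependence onto a rare event.

Let $A=\{|x|\le\log^2m\}$ and $\mathcal{E}=\{U,\zeta_1,\ldots,\zeta_m\in A\}$. Since $\nu$ has exponential tails, $q=\mathbb{P}(\mathcal{E}^c)=o(m^{-3})$. Let $\bar\nu$ be the law of $\zeta_1$ given $\mathcal{E}$, so that $\TV(\bar\nu,\nu)\le q$. By (\ref{eqPk}), $|\Psi_s-1|\le Cs\log^4m$ on $A^2$. Hence, given $\mathcal{E}$ and $U$, the $\zeta_i$ are independent with a common law $(1+h_U)\bar\nu$, where
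\[
|h_U|\le b:=Cs\log^4m<1,\qquad\int h_U\,d\bar\nu=0,\qquad\E[h_U(x)\mid\mathcal{E}]=0.
\]

Keep $\boldsymbol{\zeta}$ unchanged on $\mathcal{E}^c$. On $\mathcal{E}$, toss one independent coin with success probability $b^2$. Redraw all coordinates independently from $(1+h_U/b)\bar\nu$ after a success, and from $\bar\nu$ after a failure. Both before and after this change, a pair has density $1+\E[h_U(x)h_U(y)\mid\mathcal{E}]$ relative to $\bar\nu\otimes\bar\nu$, given $\mathcal{E}$. So the new law $\mathbb{P}_1$ has exactly the same bivariate margins as the old one, while
\[
\TV(\mathbb{P}_1,\nu^{\otimes m})\le b^2+(m+1)q\le C\theta_1\log^8m.
\]
The law $\nu^{\otimes m}$ has $\theta=1/m$ and satisfies $H_0$. Consequently $n^*(\cP)$ and $n^*(\cL)$ are at least $cm^{\delta_1}/\log^8m$. This proves part 3 and gives the exponent $\delta_1$ in part 2.

\begin{remark}\label{RemL}
Let $\varepsilon=m^{-\delta}$ with $0<\delta<1$, and use $\varepsilon/2$ in place of $\theta_1$. The same two laws show that $\cR(\cL)\ge c\varepsilon$ for $n\le cm^\delta/\log^8m$. By \autoref{ThmEst}, $\cR(\cL)=o(\varepsilon)$ for $n\ge m^{\delta+\eta}$ and any $\eta>0$.
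\end{remark}

\subsection{The pairwise Gaussian distribution}

It remains to obtain the exponent $2\delta_1-\delta_0/2$ for $\cP$. We may assume $\delta_0<2\delta_1$, since otherwise it is at most $\delta_1$. We embed Paninski's construction for testing uniformity \cite{Paninski} into $\cP$. Take $D=2^d\in[2/\theta_0,4/\theta_0)$, and put
\[
a=D^{-\eta},\qquad\alpha=8a^{-1}\theta_1\sqrt D\log D,
\]
with $\eta>0$ so small that $\alpha\to0$. Write $u=(u_1,u')\in\mathbb{F}_2^d$. For $z:\mathbb{F}_2^{d-1}\to\{\pm1\}$, or for $z=0$, define
\[
q_z(u)=D^{-1}\big(1+\alpha(-1)^{u_1}z(u')\big).
\]
For $U\sim q_z$ and $k\in\mathbb{F}_2^d$, put $\xi_k=(-1)^{k\cdot U}$. Let $\bR_z=(\rho_{kl})=(1-a)I+a\E[\xi\xi^{\top}]$.

For $z=0$ we have $\bR_z=I$, whose inflation satisfies $H_0$. Otherwise, for $k_1\ne l_1$,
\[
\rho_{kl}=a\alpha\sqrt{2/D}\;\hat z(k'+l'),\qquad\hat z(y)=\sqrt{2/D}\sum_{u'}z(u')(-1)^{y\cdot u'}.
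\]
Let $z$ consist of independent fair signs. The average of $\hat z^2$ is $1$, and the average of $\hat z^4$ has mean at most $3$. By the inequalities of Markov and H\"older, the average of $|\hat z|$ is at least $1/\log D$ with probability tending to $1$. In that case (\ref{eqInf}) gives $\theta\ge a\alpha/(8\sqrt D\log D)=\theta_1$.

\begin{lemma}\label{LemSim}
There is an integer $J$ such that, for all large $m$, there is a Markov kernel $\Phi$ from $(\mathbb{F}_2^d)^J$ to $\mathbb{R}^D$ with the following property. For every $z$, the image of $q_z^{\otimes J}$ under $\Phi$ is within $m^{-3}$ in total variation of a law $\mathbb{P}_z$ that has the same bivariate margins as $\mathcal{N}(0,\bR_z)$.
\end{lemma}

\noindent\textit{Proof.} Put $\lambda=m^{-3}$ and fix $J$ with $D^{2-\eta J}=o(\lambda)$. Let $\nu$ be the standard Gaussian law, $A=[-\log D,\log D]$, and $\nu_A$ the law $\nu$ conditioned on $A$. Set $\bar P_j=P_j-\int P_j\,d\nu_A$ for $1\le j\le J$. Both $\nu(A^c)$ and these centering constants decay faster than any power of $D$.

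Given $U_1,\ldots,U_J$, the kernel $\Phi$ draws independent fair signs $s_1,\ldots,s_J$. It then draws $D$ coordinates independently, the $k$th with density
\[
1+(1-\lambda)^{-1/2}\sum_{j=1}^Js_ja^{j/2}(-1)^{k\cdot(U_1+\cdots+U_j)}\bar P_j(x)
\]
relative to $\nu_A$. This density is positive for large $m$, by (\ref{eqPk}). Let $\mathbb{Q}$ be the image of $q_z^{\otimes J}$, and put $\tilde{\mathbb{Q}}=\lambda\nu_A^{\otimes D}+(1-\lambda)\mathbb{Q}$. Relative to $\nu_A\otimes\nu_A$, the $(k,l)$ margin of $\tilde{\mathbb{Q}}$ has density
\[
1+\sum_{j=1}^J\rho_{kl}^j\bar P_j(x)\bar P_j(y)=\Psi_{\rho_{kl}}(x,y)+O(D^{-\eta J})
\]
uniformly on $A^2$, by (\ref{eqPk}) and $|\rho_{kl}|\le a$.

Let $\mathbb{G}=\mathcal{N}(0,\bR_z)$, and let $\mathbb{G}_A$ be its restriction to $A^D$. Given two coordinates with values in $A$, any other coordinate is Gaussian with variance at most $1$ and mean $O(a\log D)$. So the $(k,l)$ margin of $\mathbb{G}_A$ also has density $\Psi_{\rho_{kl}}+O(D^{-\eta J})$, uniformly on $A^2$.

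Let $e$ be the density of $\mathbb{G}_A-\tilde{\mathbb{Q}}$ relative to $\nu_A^{\otimes D}$. Under this product measure, let $e_\emptyset$ be the mean of $e$, and let $e_k$ and $e_{kl}$ be its conditional means given one and two coordinates. We have shown that all of these are uniformly $O(D^{-\eta J})$. The function
\[
\psi=e_\emptyset+\sum_k(e_k-e_\emptyset)+\sum_{\{k,l\}}(e_{kl}-e_k-e_l+e_\emptyset)
\]
has the same conditional means as $e$ given any two coordinates, and $|\psi|\le CD^{2-\eta J}\le\lambda$. Therefore
\[
\mathbb{P}_z=(\mathbb{G}-\mathbb{G}_A)+(\lambda+\psi)\nu_A^{\otimes D}+(1-\lambda)\mathbb{Q}
\]
is a nonnegative measure with the same bivariate margins as $\mathbb{G}$. In particular it is a probability measure, and $\mathbb{P}_z\ge(1-\lambda)\mathbb{Q}$ gives $\TV(\mathbb{P}_z,\mathbb{Q})\le\lambda$. \hfill$\square$

\medskip
The inflation of each $\mathbb{P}_z$ lies in $\cP$. Since $\Phi$ does not depend on $z$,
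\[
\TV\big(\E_z\mathbb{P}_z^{\otimes n},\mathbb{P}_0^{\otimes n}\big)\le2nm^{-3}+\TV\big(\E_zq_z^{\otimes nJ},q_0^{\otimes nJ}\big).
\]
With $z'$ an independent copy of $z$, the chi-square divergence of the last two laws is
\[
\E\big(1+2\alpha^2D^{-1}z\cdot z'\big)^{nJ}-1\le\exp(n^2J^2\alpha^4/D)-1.
\]
For $n\le m^{2\delta_1-\delta_0/2-3\eta}$ we have $n=o(\sqrt D/\alpha^2)$ and $n\le m^2$, so the total variation distance tends to $0$ and no test succeeds. As $\eta$ is arbitrarily small, $n^*(\cP)\ge m^{2\delta_1-\delta_0/2-o(1)}$. Together with Sections~\ref{SecG} and \ref{SecL} and the inclusion $\cP\subset\cM$, this proves part 2 and completes the proof of \autoref{ThmTest}.

\end{document}
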